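# Lower Bounds for the $f$-Information Approach to Interaction-Grounded Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Farnia and Leung proposed to learn a reward decoder in Interaction-Grounded Learning by minimizing a regularized conditional $f$-mutual information. Their sample complexity bounds grow with the feedback space for every $f$. We determine when this growth is necessary for the exact information objective. We work with finitely many context-action pairs and at most $2^d$ feedback-dependent decoders, whose joint laws with the context-action pair are bounded away from zero. For the Kullback-Leibler (KL) divergence, $K$ samples give excess objective $O(\sqrt{d/K})$ on any feedback space. For every other $f$-divergence, no sample size suffices for all feedback spaces, even with two actions and two candidate decoders, and even if the learner may output any feedback-dependent decoder. Next, for every $f$ with $|f(t)-f(0)|=O(\sqrt t)$, we find the minimax rate of selecting a decoder on $m\ge 8d$ feedback symbols, up to constants. For Pearson's $\chi^2$ and $K\ge d$, it is $\sqrt{d/K}+\min\{1,m/(K\log(m/d))\}$. The lower bounds concern the objective and not the return of the final policy.

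## 1 Introduction

An agent in Interaction-Grounded Learning (IGL) sees a context $X$, takes an action $A$ and receives feedback $Y$. The binary reward $R$ stays hidden. Xie et al. (2021) introduced the problem under the following assumption.

**Assumption 1.1 (Full conditional independence).** Given $R$, the feedback $Y$ is independent of $(X,A)$.

Hu, Farnia and Leung (2024) turn this assumption into a training objective. A decoder $\psi$ produces a bit $R_\psi\sim\mathrm{Bernoulli}(\psi(Y))$, and their $f$-VI-IGL method minimizes

$$\mathcal L(\psi)=I_f(Y;X,A\mid R_\psi)-\beta\, I_g(X,A;R_\psi)\tag{1}$$

over a class $\Psi$. Here $f$ and $g$ generate two divergences, which the method evaluates through variational critics. Their Theorems 4.2 and E.1 bound the excess objective for KL and for general $f$. Both bounds involve a covering number of the feedback space and the complexity of the critics. If $m$ feedback symbols occur and the critics separate them, the bounds are of order at least $\sqrt{m^5/K}$. The authors point out that the covering number can be too large for the bounds to be useful.

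We ask how much of this dependence belongs to Objective (1) itself. Known lower bounds for estimating information do not settle the question. A learner only has to compare decoders, and a term that is hard to estimate may cancel in every comparison. We show that it cancels for KL and for no other divergence, and we compute the cost of what remains. Our contributions, for a finite context-action space and the regularity condition of Section 3.1, are as follows.

1. The sample complexity of minimizing (1) is independent of the feedback space if and only if $D_f$ is a multiple of KL. This holds for every $g$ and $\beta$. The lower bound holds under Assumption 1.1, and against learners that choose their actions and output feedback-dependent decoders outside $\Psi$.
2. If the decoders may also read the action, then even for KL no sample size suffices to choose between two of them on all feedback spaces.
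3. For every $f$ with $|f(t)-f(0)|=O(\sqrt t)$, we determine how the minimax excess objective of selecting from $\Psi$ depends jointly on $K$, $m$ and $d$, for $K\ge d$ and $m\ge8d$.
4. We evaluate this rate for the common divergences, including the two used in the experiments of Hu et al.

## 2 Related Work

**Interaction-Grounded Learning.** Xie et al. (2021, 2022) give policy guarantees for contrastive objectives. Zhang et al. (2024, 2026) treat personalized feedback and multi-step problems. These papers do not analyze Objective (1). The closest results are the upper bounds of Hu et al. (2024), and we know of no earlier lower bound for minimizing (1).

**Characterizations of the KL divergence.** KL is the only $f$-divergence that is also a Bregman divergence (Amari, 2009). Jiao et al. (2014) proved this for binary alphabets too. Our Lemma 4.3 is a version of that fact, and we include a proof because we need nonsmooth $f$ on a restricted range. The cancellation for Bregman divergences underlies Bregman clustering (Banerjee et al., 2005). The positive half of Theorem 4.1 is an easy consequence of it, in the spirit of Shamir et al. (2010). The new half is the converse.

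**Estimation of information measures.** Information cannot be estimated at a uniform rate on unrestricted spaces (Antos and Kontoyiannis, 2001; McAllester and Stratos, 2020). The $m/\log m$ threshold for entropy is due to Valiant and Valiant (2011), with sharp rates by Jiao et al. (2015) and Wu and Yang (2016). Han et al. (2016) give rates for estimating the KL, Hellinger and $\chi^2$ divergences. We borrow from this literature the idea of pairing an unbiasedly estimable approximation with two dual priors (Lepski et al., 1999; Cai and Low, 2011; Polyanskiy and Wu, 2019). Frequency truncation followed by Gaussian deconvolution appears in Zhou and Li (2019). All these works estimate a value. We select a conditioning variable, and for KL the two problems have different rates.

## 3 Preliminaries

### 3.1 Interaction-Grounded Learning

Let $Z=(X,A)$ take $n\ge2$ values. An *instance* is a joint law $P$ of $(Z,Y)$ under the behavior policy. The learner knows the law $p$ of $Z$ and receives $K$ independent samples. Unless stated otherwise, a decoder is a map $\psi:\mathcal Y\to[0,1]$. Put $\psi_1=\psi$, $\psi_0=1-\psi$, and

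$$w_y=P(Z=\cdot\mid Y=y),\qquad M_\psi(z,r)=P(Z=z,R_\psi=r),\qquad q_r=P(Z=\cdot\mid R_\psi=r).$$

We call $w_y$ the *posterior* of $y$ and $M_\psi$ the *table* of $\psi$.

For $0<c<1/n$, let $\mathcal Q_c$ be the set of laws of $Z$ with all entries at least $c$. The pair $(P,\Psi)$ is *$c$-regular* if $P(R_\psi=r)\ge c$ and $q_r\in\mathcal Q_c$ for all $\psi\in\Psi$ and $r\in\{0,1\}$. Hu et al. assume that $\psi\in[c_0,1-c_0]$, which gives regularity with $c=c_0\min_zp_z$.

With one context and two actions, every instance is compatible with Assumption 1.1: take $R$ to be the indicator of one action.

### 3.2 $f$-Conditional Mutual Information

Throughout, $\beta\ge0$, and $f,g:(0,\infty)\to\mathbb R$ are convex and vanish at $1$. Values at $0$ are limits. We assume that $f$ is not affine on any neighborhood of $1$, so that $D_f(w\|q)=\sum_zq_zf(w_z/q_z)$ is positive for $w\ne q$. The two terms of (1) are

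$$I_f(Y;Z\mid R_\psi)=\sum_{r}\mathbb E\big[\psi_r(Y)D_f(w_Y\|q_r)\big],\qquad I_g(Z;R_\psi)=\sum_rP(R_\psi=r)D_g(q_r\|p).\tag{2}$$

The second depends only on the table, and we also write it as $I_g(M_\psi)$. We say that $f$ is of *KL type* if $f(t)=at\log t+a'(t-1)$. In that case $a>0$.

## 4 Learnability of the $f$-Information Objective

We first state the two learnability results and then explain them. The proofs are in Appendices B and C.

**Theorem 4.1 (Only KL is free of the feedback space).** *Fix $f$, $g$ and $\beta$.*

*(i) Let $f$ be of KL type. On any feedback space and for $|\Psi|\le2^d$ with $d\ge1$, there is a learner $\widehat\psi\in\Psi$ such that, for every $c$-regular $(P,\Psi)$,*

$$\mathbb E\,\mathcal L(\widehat\psi)-\min_\Psi\mathcal L\le C\sqrt{d/K}.$$

*The constant $C$ depends only on $f,g,\beta,n,c$.*

*(ii) Let $f$ not be of KL type. There are $\varepsilon,c>0$ and a behavior policy on one context and two actions with the following property. For every $K$ there are a feedback space of size $O(K^2)$ and a class $\Psi$ of two decoders with values in $[c,1-c]$ such that every learner has*

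$$\mathbb E\,\mathcal L(\widehat\psi)-\min_\Psi\mathcal L\ge\varepsilon$$

*on some instance. That instance satisfies Assumption 1.1 and has all posteriors in $\mathcal Q_c$. The learner may choose its $K$ actions adaptively and may output any map $\widehat\psi:\mathcal Y\to[0,1]$. The objective is always evaluated under the behavior policy.*

Hu et al. also experiment with decoders that read the whole tuple $(X,A,Y)$. For such decoders, KL loses its advantage.

**Theorem 4.2 (Decoders that read the action).** *Let $f$ be of KL type with coefficient $a$, and let $g,\beta$ be arbitrary. Take one context and two uniformly chosen actions. For every $K$ there are a feedback space of size $O(K^2)$ and two decoders $\psi(z,y)\in[1/4,3/4]$ with the following property. Every learner that outputs one of the two has expected excess objective at least $a/200$ on some instance satisfying Assumption 1.1.*

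### 4.1 Comparing Decoders without a Chain Rule

Let $u$ be the uniform law of $Z$, and define

$$\phi_q(w)=D_f(w\|q)-D_f(w\|u).$$

By (2), whenever the terms are finite,

$$\mathcal L(\psi)=\mathbb E\,D_f(w_Y\|u)+\sum_r\mathbb E\big[\psi_r(Y)\phi_{q_r}(w_Y)\big]-\beta I_g(M_\psi).\tag{3}$$

The first term is common to all decoders. If every $\phi_q$ is affine, the rest is a function of the table, which has only $2n$ entries.

**Lemma 4.3.** *The functions $\phi_q$, $q\in\mathcal Q_c$, are all affine on the open simplex if and only if $f$ is of KL type on $(0,1/c)$.*

For any other $f$, the comparison depends on how the posteriors are spread within a region of the feedback space. This spread is invisible until the samples start to collide. The main step in Theorem 4.1(ii) is to show that no single decoder is good for all spreads, whatever the regularizer.

### 4.2 Consequence for the Variational Problem

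In Theorem 4.1(ii), all likelihood ratios in (2) lie in $[c,1/c]$. An optimal variational critic is a subgradient of the generator at the likelihood ratio, so it takes values in a fixed compact interval. Let each critic class contain all functions with values in the corresponding interval. Then the min-max objective of Hu et al. equals $\mathcal L$, and the boundedness hypotheses of their Theorem E.1 hold.

Hence, unless $f$ is of KL type, no version of that theorem can drop both the size of the feedback space and the complexity of the critics.

## 5 The Minimax Rate for General $f$

### 5.1 The Rate

In this section $\mathcal Y$ has $m$ elements, and we assume

$$f(0)<\infty\quad\text{and}\quad|f(t)-f(0)|=O(\sqrt t)\ \text{ as }t\to0.\tag{4}$$

Define the minimax excess objective

$$\mathfrak R(K,m,d)=\sup_{|\Psi|\le2^d,\ p}\ \inf_{\widehat\psi\in\Psi}\ \sup_P\Big(\mathbb E\,\mathcal L(\widehat\psi)-\min_\Psi\mathcal L\Big).$$

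The last supremum is over instances with marginal $p$ for which $(P,\Psi)$ is $c$-regular. We do not impose Assumption 1.1, which is no restriction when $n=2$.

The rate is governed by the smoothness of $\phi_q$ in square-root coordinates. From now on $x$ denotes a vector in $\mathbb R^n$ with Euclidean norm $|x|$. Squares and square roots of vectors act coordinatewise. Set

$$F_q(x)=|x|^2\,\phi_q\big(x^2/|x|^2\big),\qquad F_q(0)=0.$$

With $\Delta_vF(x)=F(x+v)-F(x)$, define

$$\omega(h)=\sup_{q\in\mathcal Q_c}\ \sup_{|v|\le h}\ \sup_x\frac{|\Delta_v^3F_q(x)|}{1+|x|^2}.$$

**Theorem 5.1 (Minimax rate).** *Assume (4). For all integers $K\ge d\ge1$ and $m\ge8d$,*

$$\mathfrak R(K,m,d)\asymp\sqrt{\frac dK}+\omega(h),\qquad h=\min\left\{1,\sqrt{\frac{m}{K\log(m/d)}}\right\},$$

*with constants depending only on $f,g,\beta,n,c$. If $f$ is of KL type on $(0,1/c)$, then $\omega\equiv0$. Otherwise $h^2\lesssim\omega(h)\lesssim h$ on $(0,1]$.*

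The proof is in Appendices D to F. In particular, at a small fixed accuracy the sample complexity has only two possible orders. It is $\Theta(d)$ in the first case and $\Theta(m/\log(m/d))$ in the second.

### 5.2 Algorithm Description

Algorithm 1 attains the rate when $\omega\not\equiv0$ and $h<1$. It uses a classical identity: if $N\sim\mathrm{Poi}(\theta^2/2)$, then a $\chi^2$ variable with $1+2N$ degrees of freedom has the law of $(\theta+\zeta)^2$, where $\zeta$ is standard normal. This turns the counts into exact Gaussian observations, up to signs. The signs do not matter because $F_q$ is even in each coordinate. The function $G_q$, defined in (9), is a smoothed version of $F_q$ with the Gaussian noise deconvolved.

> **Algorithm 1: Decoder selection by deconvolution**
>
> 1. From the first $\lfloor K/2\rfloor$ samples, form the empirical table of each $\psi$. Project it onto the probability tables with entries at least $c^2$ to get $\widehat M_\psi$. Project the normalized columns of $\widehat M_\psi$ onto $\mathcal Q_c$ to get $\widehat q_{\psi,r}$.
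> 2. Draw $N\sim\mathrm{Poi}(K/8)$. If $N>K/2$, output any decoder. Otherwise let $N_{zy}$ be the counts in the next $N$ samples.
> 3. Draw independent $U_{zy}\sim\chi^2_{1+2N_{zy}}$. Put $\sigma=2\sqrt{m/K}$ and $\widehat x_y=\sigma\sqrt{U_{\cdot y}}$.
> 4. Output a minimizer over $\Psi$ of $\ \frac1m\sum_{y,r}\psi_r(y)\,G_{\widehat q_{\psi,r}}(\widehat x_y)-\beta I_g(\widehat M_\psi)$.

## 6 Results for Specific Divergences

**Corollary 6.1.** *In the setting of Theorem 5.1, let $L=\log(m/d)$ and suppose $K\ge m/L$. Then $\mathfrak R$ has the following order.*

| Divergence in the conditional term | $\omega(h)$ | $\mathfrak R(K,m,d)$ |
|---|---|---|
| KL | $0$ | $\sqrt{d/K}$ |
| $\chi^2$, Jensen-Shannon, $f=t^\alpha-1$ with $\alpha>1$ | $h^2$ | $\sqrt{d/K}+m/(KL)$ |
| $f=1-t^\alpha$ with $1/2\le\alpha<1$ | $h^{2\alpha}$ | $\sqrt{d/K}+(m/(KL))^{\alpha}$ |
| Squared Hellinger, total variation | $h$ | $\sqrt{m/(KL)}$ |

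The proof is in Appendix G. The rate does not depend on $g$. So for the two divergences compared by Hu et al., using $\chi^2$ in the regularizer changes only constants, while using it in the conditional term adds $m/(KL)$.

## 7 Conclusion

Among the variants of Objective (1) considered here, only one allows decoder selection at a cost independent of the feedback space: a KL conditional term with a decoder that reads only the feedback.

Our results have several limits. They concern the exact objective, and a restricted critic class defines a different objective that may be easier. They do not bound the return of the final policy, since a decoder that is suboptimal for (1) may still rank the actions correctly. Like the sample complexity bounds of Hu et al., they do not assume that $\Psi$ contains a decoder with zero conditional information. Finally, Theorem 5.1 is for learners that select from $\Psi$, and we have not determined how its constants depend on $n$ and $c$.

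## References

- Amari, S. (2009). $\alpha$-divergence is unique, belonging to both $f$-divergence and Bregman divergence classes. *IEEE Trans. Inf. Theory*, 55.
- Antos, A. and Kontoyiannis, I. (2001). Convergence properties of functional estimates for discrete distributions. *Random Struct. Algorithms*, 19.
- Banerjee, A., Merugu, S., Dhillon, I., and Ghosh, J. (2005). Clustering with Bregman divergences. *JMLR*, 6.
- Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39.
- DeVore, R. and Lorentz, G. (1993). *Constructive Approximation*. Springer.
- Han, Y., Jiao, J., and Weissman, T. (2016). Minimax rate-optimal estimation of divergences between discrete distributions. arXiv:1605.09124.
- Hu, X., Farnia, F., and Leung, H. (2024). An information theoretic approach to interaction-grounded learning. arXiv:2401.05015.
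- Jiao, J., Courtade, T., No, A., Venkat, K., and Weissman, T. (2014). Information measures: the curious case of the binary alphabet. arXiv:1404.6810.
- Jiao, J., Venkat, K., Han, Y., and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. arXiv:1406.6956.
- Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 113.
- McAllester, D. and Stratos, K. (2020). Formal limitations on the measurement of mutual information. *AISTATS*.
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.*, 1206.
- Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- Shamir, O., Sabato, S., and Tishby, N. (2010). Learning and generalization with the information bottleneck. *Theor. Comput. Sci.*, 411.
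- Valiant, G. and Valiant, P. (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*.
- Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. arXiv:1407.0381.
- Xie, T., Langford, J., Mineiro, P., and Momennejad, I. (2021). Interaction-grounded learning. arXiv:2106.04887.
- Xie, T., Saran, A., Foster, D., Molu, L., Momennejad, I., Jiang, N., Mineiro, P., and Langford, J. (2022). Interaction-grounded learning with action-inclusive feedback. arXiv:2206.08364.
- Zhang, M., Zhang, Y., Luo, H., and Mineiro, P. (2024). Provably efficient interactive-grounded learning with personalized reward. arXiv:2405.20677.
- Zhang, M., Zhang, Y., Luo, H., and Mineiro, P. (2026). Interaction-grounded learning for contextual Markov decision processes with personalized feedback. arXiv:2602.08307.
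- Zhou, F. and Li, P. (2019). A Fourier analytical approach to estimation of smooth functions in Gaussian shift model. arXiv preprint.

## A Proof of Lemma 4.3: Affine Differences Characterize KL

If $f$ is of KL type on $(0,1/c)$, then $\phi_q(w)=a\sum_zw_z\log(u_z/q_z)$, which is affine.

Conversely, suppose that the Hessian of $D_f(w\|q)$ in $w$ does not depend on $q\in\mathcal Q_c$. Derivatives below are taken in the sense of distributions. All substitutions are smooth submersions, so the chain rule applies. Let $k(t)=tf''(t)$, a nonnegative and locally finite measure on $(0,\infty)$. It suffices to show that $k$ is a constant function on $(0,1/c)$.

**Case $n\ge3$.** Use the coordinates $w_1,\dots,w_{n-1}$. Then $\partial_1\partial_2D_f=k(w_n/q_n)/w_n$. Differentiating in $q_n\in(c,1/n)$ gives $k'=0$ on $(0,1/c)$.

**Case $n=2$.** Identify each law with its first entry, and put $s=w/q$ and $t=(1-w)/(1-q)$. Then

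$$\partial_w^2D_f=\frac{k(s)}w+\frac{k(t)}{1-w}.\tag{5}$$

Differentiate in $q$ and multiply by $(w-q)^2$. This gives $(s-1)^2k'(s)=(t-1)^2k'(t)$.

On the connected region $\{c<q<1-c,\ q<w<1\}$, the pair $(s,t)$ is a coordinate system. There $s$ ranges over $(1,1/c)$ and $t$ over $(0,1)$. So both sides equal one constant $C$, and $k(s)=k_+-C/(s-1)$ on $(1,1/c)$. Local finiteness at $1$ forces $C=0$.

Thus $k$ is a constant $k_+$ on $(1,1/c)$ and a constant $k_-$ on $(0,1)$, possibly with an atom at $1$. Such an atom would give (5) an atom at $w=q$, which moves with $q$, so there is none. Finally, (5) equals $k_+/w+k_-/(1-w)$ for $q<w$, and $k_-/w+k_+/(1-w)$ for $q>w$. These agree on an interval of $w$, so $k_+=k_-$. ∎

## B Proof of Theorem 4.1: Only KL Is Free of the Feedback Space

**Part (i).** By the chain rule,

$$\mathcal L(\psi)=aI(Y;Z)-\Theta(M_\psi),\qquad\Theta(M_\psi)=aI(Z;R_\psi)+\beta I_g(Z;R_\psi).\tag{6}$$

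The function $\Theta$ is Lipschitz on the convex set of probability tables with entries at least $c^2$, and this set contains every $M_\psi$. Let $\widehat M_\psi$ be the projection onto it of the empirical table $\frac1K\sum_k\mathbf 1[z_k=z]\psi_r(y_k)$. Hoeffding's maximal inequality gives $\mathbb E\max_\psi|\widehat M_\psi-M_\psi|\le C\sqrt{d/K}$. The learner that maximizes $\Theta(\widehat M_\psi)$ therefore satisfies the bound.

**Part (ii).** Identify laws on two actions with numbers in $(0,1)$. By Lemma 4.3, there are $\underline q<\bar q$ such that $\phi=D_f(\cdot\|\bar q)-D_f(\cdot\|\underline q)$ is not affine on $(0,1)$. Choose $w^\pm\in(0,1)$, with midpoint $w^\circ$, such that

$$\gamma=\big|\tfrac12\phi(w^+)+\tfrac12\phi(w^-)-\phi(w^\circ)\big|>0.$$

Let $W\subset(0,1)$ be a compact interval with $w^\pm,\underline q,\bar q$ in its interior. Fix $\theta\in(0,1/2)$ so small that $(w-\theta w^\circ)/(1-\theta)\in W$ for all $w\in[\underline q,\bar q]$.

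**Step 1. A chain of cells.** For a large $N$ and then a small $\delta>0$, both chosen below, take cells $i=0,\dots,N$. Cell $i$ has mean posterior $w_i=\underline q+(\bar q-\underline q)i/N$. Its mass is $\pi_i=(1-\delta)/2$ for $i\in\{0,N\}$, and $\pi_i=\delta/(N-1)$ otherwise. The behavior policy is $p=(\underline q+\bar q)/2$.

Put $w_i'=(w_i-\theta w^\circ)/(1-\theta)$. A *profile* $\mu$ assigns to each cell a probability measure $\mu_i$ with mean $w_i$ on the five points $w_i,w_i',w^\circ,w^+,w^-$. It describes how the posteriors are spread within the cell.

Consider a decoder with constant value $v_i$ on cell $i$. Its table and the laws $q_r$ depend on $v$ but not on $\mu$. With $v_{i,1}=v_i$ and $v_{i,0}=1-v_i$, its objective is

$$J_\mu(v)=\sum_{i,r}\pi_iv_{i,r}\Big(\int D_f(w\|q_r)\,\mu_i(\mathrm dw)-\beta D_g(q_r\|p)\Big).$$

This is affine in $\mu$. The bracket is bounded, so $J_\mu$ is continuous in $(\delta,v)$, also where a value of $R_\psi$ has probability zero. Let $V(\mu)=\min_vJ_\mu(v)$, with $v$ ranging over $[0,1]^{N+1}$.

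**Step 2. There is no common minimizer.** Let $\mathcal F$ be the finite set of profiles in which each $\mu_i$ is one of

$$\delta_{w_i},\qquad\nu_i=\theta\delta_{w^\circ}+(1-\theta)\delta_{w_i'},\qquad\nu_i'=\tfrac\theta2(\delta_{w^+}+\delta_{w^-})+(1-\theta)\delta_{w_i'}.$$

Suppose that $v$ minimizes $J_\mu$ for every $\mu\in\mathcal F$.

First take the profile of point masses, in the limit $\delta=0$. The choices $(v_0,v_N)=(0,1)$ and $(1,0)$ make the conditional information zero. By data processing they also maximize $I_g$. Every other choice sends mass from both end cells to one value of $r$, so it has positive conditional information. These two choices are therefore the only minimizers.

Replacing $v$ by $1-v$ changes no $J_\mu$. By continuity and compactness, for small $\delta$ we may thus assume that $v_0<v_N$, that $P(R_\psi=r)\ge1/3$ for both $r$, and that

$$\phi_v:=D_f(\cdot\|q_1)-D_f(\cdot\|q_0)\quad\text{satisfies}\quad\sup_W|\phi_v-\phi|\le\theta\gamma/4.$$

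Pick $i$ with $v_i<v_{i+1}$. For small $t>0$, increase $v_i$ by $t/\pi_i$ and decrease $v_{i+1}$ by $t/\pi_{i+1}$. This preserves the law of $R_\psi$ and moves each $q_r$ by at most $3t/N$. Both divergences are Lipschitz on $W\times W$, so $J_\mu$ changes by

$$t\int\phi_v\,\mathrm d(\mu_i-\mu_{i+1})+O(t/N).$$

The implied constant does not depend on $N$ or $\delta$. For one of the choices $(\mu_i,\mu_{i+1})=(\nu_i,\nu_{i+1}')$ and $(\nu_i',\nu_{i+1})$, we have $\int\phi\,\mathrm d(\mu_i-\mu_{i+1})=-\theta\gamma+O(1/N)$. The change is then at most $t(-\theta\gamma/2+O(1/N))$. This is negative for large $N$, a contradiction.

**Step 3. Two profiles suffice.** The function $V$ is concave. Suppose that it satisfied $V(\frac{\mu+\mu'}2)=\frac{V(\mu)+V(\mu')}2$ for all profiles. List $\mathcal F$ with repetitions so that the length of the list is a power of two, and let $\bar\mu$ be its average. Then $V(\bar\mu)$ is the average of the values $V(\mu)$. A minimizer of $J_{\bar\mu}$ would therefore minimize every $J_\mu$ with $\mu\in\mathcal F$, contrary to Step 2. So there are profiles $\mu^+,\mu^-$ and $\varepsilon>0$ with

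$$\min_v\frac{J_{\mu^+}(v)+J_{\mu^-}(v)}2=\frac{V(\mu^+)+V(\mu^-)}2+3\varepsilon.$$

Let $\Psi$ consist of two decoders $v^\pm\in(0,1)^{N+1}$ with $J_{\mu^\pm}(v^\pm)\le V(\mu^\pm)+\varepsilon$. Choose $c$ so that $[c,1-c]$ contains their values and $W$. Nothing so far depends on $K$.

**Step 4. Hiding the profile.** Choose $\mu\in\{\mu^+,\mu^-\}$ uniformly, and write $\mu_i=\sum_{k\in\mathbb Z_5}\alpha_{ik}\delta_{w_{ik}}$. The feedback space is $\{0,\dots,N\}\times[s]\times\mathbb Z_5$. Draw independent uniform shifts $U_{ij}\in\mathbb Z_5$. Give the symbol $(i,j,k+U_{ij})$ probability $\pi_i\alpha_{ik}/s$ and posterior $w_{ik}$. For every value of the shifts, this instance has marginal $p$ and profile $\mu$.

Given an action, the observed pair $(i,j)$ has a law that does not depend on $\mu$, and $j$ is uniform. At the first visit to $(i,j)$, the third coordinate is uniform. Some index $j$ repeats with probability at most $K^2/s$. So under either profile, the transcript is within total variation $K^2/s$ of one fixed law.

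The value $\mathcal L(\widehat\psi)$ is a continuous function, not depending on $s$, of the averages

$$v_{ik}=\frac1s\sum_j\widehat\psi(i,j,k+U_{ij}).$$

It equals $J_\mu(v)$ when $v_{ik}=v_i$ for all $k$. Let $\bar v_i$ be the unweighted mean of $\widehat\psi$ over cell $i$. Given $\mu$, the transcript and the learner's randomness, the unvisited shifts remain independent and uniform. Hence $\mathbb E|v_{ik}-\bar v_i|\le K/s+s^{-1/2}$.

Take $s=CK^2$ with $C$ a large integer. Uniform continuity, the total variation bound and Step 3 give

$$\mathbb E\,\mathcal L(\widehat\psi)\ge\frac{V(\mu^+)+V(\mu^-)}2+2\varepsilon.$$

Since $\min_\Psi\mathcal L\le V(\mu)+\varepsilon$, some choice of $\mu$ and of the shifts gives expected excess at least $\varepsilon$. Assumption 1.1 holds as noted in Section 3.1. ∎

## C Proof of Theorem 4.2: Decoders That Read the Action

Let $z\in\{0,1\}$, and take two cells of mass $1/2$. One has profile $\delta_{1/2}$ and the other has profile $\frac12(\delta_{1/4}+\delta_{3/4})$. Hide which is which as in Step 4 of Appendix B, with $s=20K^2$. Let the $i$-th decoder equal $1/4+z/2$ on cell $i$ and $1/2$ on the other cell. The two decoders have the same table, and

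$$I(Y;Z\mid R_\psi)=I(Y;Z)-I(Z;R_\psi)+I(Z;R_\psi\mid Y).$$

Let $H$ be the binary entropy. For the $i$-th decoder, the last term is $\frac12\big(\int H(\frac14+\frac w2)\,\mu_i(\mathrm dw)-H(\frac14)\big)$. So the two objectives differ by $\frac a2(\log2-H(3/8))>0.015a$, and the hidden assignment determines the sign. The learner picks the worse decoder with probability at least $1/2-1/20$. Its expected excess is thus at least $a/200$. ∎

## D The Modulus and a Smoothing Operator

From here on we assume (4) and write $L=\log(m/d)>2$. Constants depend only on $f,g,\beta,n,c$.

Convexity gives $\frac{f(t)-f(0)}t\le f'(t)\le\frac{f(2t)-f(t)}t$. So $|f'(t)|\le C/\sqrt t$ on $(0,1/c]$, and $s\mapsto f(s^2)$ is Lipschitz for $s^2\le1/c$. Therefore $F_q(x)$ is Lipschitz in $(q,x)$ for $q\in\mathcal Q_c$ and $|x|=1$. Since $F_q$ is homogeneous of degree two,

$$|F_q(x)-F_q(x')|\le C(|x|+|x'|)|x-x'|,\qquad|F_q(x)-F_{q'}(x)|\le C|x|^2|q-q'|.\tag{7}$$

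In particular $\omega(h)\le Ch$ for $h\le1$. Homogeneity also gives $\Delta^3_{\rho v}F_q(x)=\rho^2\Delta_v^3F_q(x/\rho)$. Hence, for all $v$ and $x$,

$$|\Delta_v^3F_q(x)|\le\omega(h)\big(\max\{1,|v|^2/h^2\}+|x|^2\big).\tag{8}$$

It follows that $\omega(h)\ge h^2\omega(1)$ for $h\le1$.

If $\omega(1)=0$, all third differences of $F_q$ vanish, and mollification shows that $F_q$ is a quadratic polynomial. It is homogeneous and even in each coordinate, so $F_q=\sum_za_zx_z^2$ and $\phi_q$ is affine. Conversely, if every $\phi_q$ is affine then $\omega\equiv0$. With Lemma 4.3, this proves the last two sentences of Theorem 5.1.

Fix a radial Schwartz function $\eta_0$ whose Fourier transform equals $1$ for $|\xi|\le1/2$ and $0$ for $|\xi|\ge1$. Define

$$S_hH(x)=H(x)+\int\Delta_{hv}^3H(x)\,\eta_0(v)\,\mathrm dv=\int H(x+hv)\,\eta(v)\,\mathrm dv.$$

Here $\eta$ is the radial Schwartz function with transform $\chi(\xi)=\widehat\eta_0(3\xi)-3\widehat\eta_0(2\xi)+3\widehat\eta_0(\xi)$. We have $\chi=1$ for $|\xi|\le1/6$ and $\chi=0$ for $|\xi|\ge1$. In particular $S_h$ fixes polynomials. Write $\|H\|_*=\sup_x|H(x)|/(1+|x|^2)$.

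The next lemma adapts the classical Jackson and Bernstein arguments (DeVore and Lorentz, 1993). Homogeneity makes the converse hold at a single scale.

**Lemma D.1.** *Let $h\le1\le\rho$. Then*

*(a) $|F_q-S_{\rho h}F_q|(x)\le C\omega(h)(\rho^2+|x|^2)$;*

*(b) $\omega(h)\le C\sup_q\|F_q-S_hF_q\|_*$.*

*Proof.* Part (a) follows by integrating (8) against $|\eta_0|$.

For (b), fix $F=F_q$ and a unit vector $e$. Put $B=\|F-S_hF\|_*$ and $B'=\|\partial_e^3S_hF\|_*<\infty$. Homogeneity gives $S_{2h}F(x)=4S_hF(x/2)$. Hence $\|F-S_{2h}F\|_*\le4B$ and $\|\partial_e^3S_{2h}F\|_*\le B'/2$.

The function $U=S_hF-S_{2h}F$ satisfies $\|U\|_*\le5B$. Comparing Fourier multipliers shows that $U=S_{h/6}U$. Differentiating the kernel gives $\|\partial_e^3U\|_*\le Ch^{-3}B$. So $B'\le B'/2+Ch^{-3}B$, that is, $B'\le2Ch^{-3}B$. For $v$ parallel to $e$ with $|v|\le h$, we obtain $\|\Delta_v^3F\|_*\lesssim B+h^3B'\lesssim B$. ∎

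The signed measure $\delta_0-\eta$ has total mass zero. Write its Jordan decomposition as $\kappa(\nu_+-\nu_-)$, where $\kappa>0$ and $\nu_\pm$ are probability measures. All moments of $\nu_+$ and $\nu_-$ are finite and equal. For a vector $\lambda$, let $\mathrm{Poi}(\lambda)$ be the product Poisson law.

**Lemma D.2.** *There is $C_1$ such that, for all $\theta\in\mathbb R^n$, integers $r\ge1$ and $\delta^2\le1/(C_1r)$, the two mixtures $\int\mathrm{Poi}((\theta+\delta v)^2)\,\nu_\pm(\mathrm dv)$ are within total variation $2e^{-r}$.*

*Proof.* Fix an event, and let $H(v)$ be its probability under $\mathrm{Poi}((\theta+\delta v)^2)$. The defining series extends $H$ to an entire function on $\mathbb C^n$. Since $|s|^2-\operatorname{Re}s^2=2(\operatorname{Im}s)^2$ for $s\in\mathbb C$, we have $|H(v)|\le\exp(2\delta^2|\operatorname{Im}v|^2)$. For real $v$ and real unit vectors $e_1,\dots,e_r$, Cauchy's estimate on a polydisc of radius $\rho$ gives

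$$|\partial_{e_1}\cdots\partial_{e_r}H(v)|\le\rho^{-r}\exp(2\delta^2r^2\rho^2).$$

Let $A=6\int|v||\eta(v)|\,\mathrm dv$, $\rho=e^2A$ and $C_1=2\rho^2$. The function

$$(I-S_6)^rH=(-1)^r\int\Delta_{6v_1}\cdots\Delta_{6v_r}H\ \prod_i\eta(v_i)\,\mathrm dv_i$$

is then bounded by $A^r\rho^{-r}e^r=e^{-r}$. Finally, $(1-\chi(\xi))\chi(6\xi)=0$, so $(I-S_1)S_6=0$. Thus $H$ and $(I-S_6)^rH$ have the same integral against $\nu_+-\nu_-$, and its absolute value is at most $2e^{-r}$. ∎

## E Proof of Theorem 5.1: The Lower Bound

A *cell* is now a random tuple $(\lambda_1,\dots,\lambda_s)$ of vectors in $\mathbb R_+^n$, called intensities, with one vector per feedback symbol. Given the cell, its *counts* are independent $\mathrm{Poi}(\lambda_i)$ vectors. For a fixed $q\in\mathcal Q_c$, put $\Sigma=\sum_i\lambda_i$ and $T=\sum_iF_q(\sqrt{\lambda_i})$. The following is an Assouad-type reduction.

**Lemma E.1.** *There is a constant $\epsilon>0$ with the following property. Suppose that $2ds+2\le m$ and that two laws $\Pi_\pm$ of a cell satisfy:*

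1. *$\mathbb E_+\Sigma=\mathbb E_-\Sigma=\bar\Sigma$ and $|\bar\Sigma|_1\le K/d$;*
2. *$|\mathbb E_+T-\mathbb E_-T|=\Gamma>0$ and $\mathbb E_\pm\big[|\Sigma-\bar\Sigma|_1+|T-\mathbb E_\pm T|\big]\le\epsilon\Gamma$;*
3. *the two laws of the counts are within total variation $1/8$.*

*Then $\mathfrak R\gtrsim d\Gamma/K$.*

*Proof.* We may assume $\mathbb E_+T>\mathbb E_-T$. Put $\bar K=200nK/c$ and $\gamma=d\Gamma/\bar K$. By (7), $\Gamma\lesssim|\bar\Sigma|_1$, so $\gamma\lesssim1$. The implied constants below do not depend on $\epsilon$. Let

$$q^\circ=(1-\sqrt\epsilon\gamma)q+\sqrt\epsilon\gamma\,u,\qquad p=(q^\circ+u)/2.$$

**Step 1. The decoders.** The vectors $v_1=\bar Kq^\circ/2-d\bar\Sigma$ and $v_0=\bar Ku/2-d\bar\Sigma$ have entries in $[c\bar K/4,\bar K/2]$. Let $c'=c/4$. Take two symbols $y_1,y_0$, and give $y_r$ the nonnegative intensity

$$\frac{(1-c')v_r-c'v_{1-r}}{1-2c'}.$$

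Every decoder equals $1-c'$ at $y_1$ and $c'$ at $y_0$. Together these two symbols contribute intensity $v_r$ to the decoded value $r$.

Add $2d$ cells, indexed by $(j,e)\in[d]\times\{\pm1\}$. Any remaining symbols have intensity zero. For $b\in\{\pm1\}^d$, let $\psi_b=1/2+b_je/4$ on cell $(j,e)$.

**Step 2. The instance.** Draw $\tau\in\{\pm1\}^d$ uniformly, and draw the cells independently, with cell $(j,e)$ from $\Pi_{e\tau_j}$. Call the resulting array of intensities $\Lambda(z,y)$, and set

$$P(z,y)=\frac{p_z\Lambda(z,y)}{\sum_{y'}\Lambda(z,y')}.$$

Let $\mathcal E$ be the event that the sum over cells of $|\Sigma-\bar\Sigma|_1+|T-\mathbb E[T\mid\tau]|$ is at most $40\epsilon\gamma\bar K$. By Markov's inequality, $\Pr(\mathcal E)\ge0.95$.

On $\mathcal E$, row $z$ of $\Lambda$ sums to $(1+O(\epsilon\gamma))\bar Kp_z$. Also, the columns $r=1$ and $r=0$ of every table are within $O(\epsilon\gamma)$ of $q^\circ/2$ and $u/2$. Since $q^\circ_z\ge c+\sqrt\epsilon\gamma(1/n-c)$, the instance is $c$-regular when $\epsilon$ is small.

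Now apply (3) and (7), and recall that $F_u=0$. On $\mathcal E$, up to additive terms that do not depend on $b$,

$$\mathcal L(\psi_b)=\frac1{\bar K}\sum_y\psi_b(y)F_q\big(\sqrt{\Lambda(\cdot,y)}\big)+O(\sqrt\epsilon\gamma)=\frac\gamma{4d}\sum_jb_j\tau_j+O(\sqrt\epsilon\gamma).$$

So the excess objective of $\psi_b$ is at least $\frac\gamma{2d}\#\{j:b_j=\tau_j\}-C\sqrt\epsilon\gamma$.

**Step 3. Testing.** Draw Poisson counts with means $\Lambda$. For each $z$, list the observations of row $z$ in random order, and extend the list by fresh draws from $P(\cdot\mid z)$. Given $\Lambda$, the lists are independent i.i.d. sequences. Generate the learner's data by drawing $z_k\sim p$ and reading the next entry of list $z_k$. Let $\widehat b$ be the learner's output.

On $\mathcal E$, each row has total intensity at least $100nK$. By Chebyshev's inequality, all rows then have at least $K$ counts, except with probability $0.04$. Let $\widetilde b=\widehat b$ when all rows have at least $K$ counts, and let $\widetilde b$ be a fixed vector otherwise. Then $\widetilde b$ is a randomized function of the counts alone.

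Flipping $\tau_j$ changes the law of the counts by at most $1/4$ in total variation. So $\Pr(\widetilde b_j=\tau_j)\ge3/8$, and

$$\Pr(\widehat b_j=\tau_j,\ \mathcal E)\ge3/8-0.05-0.04>1/4.$$

The expectation of the excess times $\mathbf 1_{\mathcal E}$ is thus at least $\gamma/8-C\sqrt\epsilon\gamma\ge\gamma/10$. Since $\mathcal E$ depends only on $(\tau,\Lambda)$, some regular instance has expected excess at least $\gamma/10$. ∎

We now prove the lower bound in three parts. Let $\delta_0=\frac1{12}\sqrt{d/K}$.

**The term $\sqrt{d/K}$ when $\omega\not\equiv0$.** Fix $q$ and laws $w',w''$, with midpoint $w$, such that $\phi_q(w')+\phi_q(w'')\ne2\phi_q(w)$. Use the deterministic three-symbol cells

$$\frac K{4d}\Big((1\pm\delta_0)w',\ (1\pm\delta_0)w'',\ 2(1\mp\delta_0)w\Big).$$

Both have $\Sigma=Kw/d$, and $\Gamma\asymp K\delta_0/d$. The Hellinger bound $\mathrm{TV}(\mathrm{Poi}(\lambda),\mathrm{Poi}(\lambda'))\le|\sqrt\lambda-\sqrt{\lambda'}|$ gives total variation at most $\delta_0\sqrt{2K/d}<1/8$. Since $6d+2\le m$, Lemma E.1 yields $\mathfrak R\gtrsim\sqrt{d/K}$.

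**The term $\omega(h)$.** By the previous part, we may assume $\omega(h)\ge C_0\sqrt{d/K}$ for a large constant $C_0$. By Lemma D.1(b), there are $q$ and $x$ such that

$$|F_q-S_hF_q|(x)\gtrsim\omega(h)\varrho^2,\qquad\varrho^2=1+|x|^2.$$

By (7), the left side is at most $C\varrho h$. Hence $h/\varrho\gtrsim\omega(h)$. For a small constant $\epsilon_1$, set

$$t^2=\frac{\epsilon_1}{h^2L},\qquad s=\left\lfloor\frac{Kh^2L}{4d\varrho^2}\right\rfloor.$$

The quantity inside the floor is at most $m/(4d)$, and it is at least $1$ when $C_0$ is large. So $2ds+2\le m$ and $st^2\varrho^2\asymp\epsilon_1K/d$.

Under $\Pi_\pm$, let $\lambda_i=t^2(x+hV_i)^2$, with $V_1,\dots,V_s$ independent of law $\nu_\pm$. We check the three conditions of Lemma E.1.

1. The means of $\Sigma$ agree because the moments of $\nu_\pm$ agree. Also $|\bar\Sigma|_1\le Cst^2\varrho^2\le K/d$ for small $\epsilon_1$.
2. By homogeneity and evenness, $\Gamma=st^2|F_q-S_hF_q|(x)/\kappa\gtrsim st^2\varrho^2\omega(h)$. By (7), each summand of $\Sigma$ and of $T$ has standard deviation at most $Ct^2\varrho h$. The expected fluctuation divided by $\Gamma$ is therefore at most
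$$\frac{Ch}{\sqrt s\,\varrho\,\omega(h)}\lesssim\frac{\sqrt{d/K}}{\omega(h)}\le\frac1{C_0}.$$
This is below $\epsilon$ when $C_0$ is large.
3. Apply Lemma D.2 with $\theta=tx$, $\delta^2=t^2h^2=\epsilon_1/L$ and $r=\lceil\log(16s)\rceil\le3L$. This is allowed when $\epsilon_1\le1/(3C_1)$. The count laws of the cell are within total variation $2se^{-r}\le1/8$.

Lemma E.1 gives $\mathfrak R\gtrsim d\Gamma/K\gtrsim\omega(h)$.

**The term $\sqrt{d/K}$ when $\omega\equiv0$.** Now (6) holds on regular instances. Let $p=u$. Let $M_t$ be the table with $P(R_\psi=1\mid Z=1)=1/2+t$ and $P(R_\psi=1\mid Z=z)=1/2$ for $z\ne1$. The function $t\mapsto\Theta(M_t)$ is convex, vanishes at $0$ and is positive for $t>0$. Fix $t_0\in(0,1/8]$ so small that $M_t$ meets the regularity bounds for $0\le t\le3t_0$. On $[t_0,3t_0]$, the slope of $\Theta(M_t)$ is at least $\Theta(M_{t_0})/t_0>0$.

For $z\ne1$, let the feedback be one fixed symbol at which all decoders equal $1/2$. For $z=1$, let it be $(j,e)\in[d]\times\{\pm1\}$ with probability $(1+e\tau_j\delta_0)/(2d)$, where $\tau$ is uniform on $\{\pm1\}^d$. Put $\psi_b(j,e)=1/2+2t_0+eb_jt_0$. The table of $\psi_b$ is $M_t$ with

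$$t=2t_0+\frac{t_0\delta_0}d\sum_jb_j\tau_j.$$

By the Hellinger bound, flipping $\tau_j$ changes the law of the data by at most $\delta_0\sqrt{2K/d}<1/8$. So each coordinate of $\widehat b$ differs from $\tau_j$ with probability at least $7/16$, and $\mathfrak R\gtrsim\delta_0$. ∎

## F Proof of Theorem 5.1: The Upper Bound

If $\omega\equiv0$, the proof of Theorem 4.1(i) applies. So let $\omega(1)>0$. The objective is bounded on regular instances, so the cases $h=1$ and $K<8$ are trivial. Assume $h^2=m/(KL)<1$ and $K\ge8$, and write $\omega=\omega(h)$.

Put $x_y=\sqrt{mP(\cdot,y)}$, so that $\frac1m\sum_y|x_y|^2=1$. By (3), up to a term common to all decoders,

$$\mathcal L(\psi)=\frac1m\sum_{y,r}\psi_r(y)F_{q_r}(x_y)-\beta I_g(M_\psi).$$

It suffices to show that Algorithm 1 estimates this expression with expected error $O(\sqrt{d/K}+\omega)$, uniformly over $\Psi$.

**Step 1. Reduction to Gaussian observations.** By Hoeffding's maximal inequality and (7), replacing $M_\psi$ and $q_r$ by their estimates costs $O(\sqrt{d/K})$. We condition on these estimates.

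The event $N>K/2$ has probability at most $1/K$. At a cost of $O(1/K)$ in excess objective, we may therefore analyze the algorithm as if $N$ samples were always available. The counts are then independent, with $N_{zy}\sim\mathrm{Poi}(KP(z,y)/8)$. By the identity in Section 5.2, the $\widehat x_y$ have the joint law of the coordinatewise absolute values of $x_y+\sigma\zeta_y$, where the $\zeta_y$ are independent standard Gaussian vectors.

**Step 2. The estimator and its bias.** Let $\ell=1+L/4$ and $h'=\sigma/\sqrt\ell$. Since $\sigma=2h\sqrt L$, we have $2h\le h'\le4h$. For $F=F_q$, put

$$V=F-S_\sigma F,\qquad V_0=V\cdot\mathbf 1[|x|^2\le L].$$

Lemma D.1(a) gives $|V_0|\le C\omega L$ and $|V-V_0|\le C\omega|x|^2$. Let $Q$ be the convolution operator with Fourier multiplier $e^{\sigma^2|\xi|^2/2}\chi(h'\xi)$, and define

$$G_q=G^{(1)}+G^{(2)},\qquad G^{(1)}=QS_\sigma F,\qquad G^{(2)}=QV_0.\tag{9}$$

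The kernels are radial, so $G_q$ is even in each coordinate. We may thus treat $G_q(\widehat x_y)$ as $G_q(x_y+\sigma\zeta_y)$. Gaussian averaging cancels the exponential factor in the multiplier, which gives

$$F(x)-\mathbb E\,G_q(x+\sigma\zeta)=(F-S_{h'}F)(x)+S_{h'}(V-V_0)(x).$$

The right side is at most $C\omega(1+|x|^2)$ in absolute value. Averaging over $y$ bounds the bias by $C\omega$ for every decoder.

**Step 3. Fluctuations of $G^{(2)}$.** The kernel of $Q$ has the same $L^1$ norm as the inverse Fourier transform of $e^{\ell|\xi|^2/2}\chi(\xi)$. This function is supported in the unit ball, and its derivatives up to order $n+1$ are at most $Ce^\ell$. So the $L^1$ norm is at most $Ce^\ell$, and

$$|G^{(2)}|\lesssim\omega L(m/d)^{1/4}\lesssim\omega\sqrt{m/d}.$$

Each of the at most $2^{d+1}$ pairs $(\psi,r)$ contributes an average of $m$ independent terms of this size. By Hoeffding's maximal inequality, the expected largest deviation is $O(\omega)$.

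**Step 4. Fluctuations of $G^{(1)}$.** We have $G^{(1)}(x)=\int F(x+\sigma v)\eta_1(v)\,\mathrm dv$, where $\widehat\eta_1(\xi)=e^{|\xi|^2/2}\chi(\xi/\sqrt\ell)\chi(\xi)$. This transform is supported in the unit ball, and each of its derivatives is bounded uniformly in $\ell\ge1$. So $\int(1+|v|)|\eta_1|\le C$, and (7) gives $|\nabla G^{(1)}(x)|\le C(|x|+\sigma)$.

We use the following inequality of Pisier (1986). For a $C^1$ function $H$ of a standard Gaussian vector and $k\ge2$,

$$\|H-\mathbb EH\|_{L^k}\le C\sqrt k\,\big\||\nabla H|\big\|_{L^k},$$

with $C$ absolute. Apply it with $k=d+1\le m$ to $H(\zeta)=\frac1m\sum_y\psi_r(y)G^{(1)}(x_y+\sigma\zeta_y)$. Here

$$|\nabla H|\le\frac{C\sigma}m\big(\sqrt m+\sigma\sqrt m+\sigma|\zeta|\big),\qquad\big\||\zeta|\big\|_{L^k}\le C\sqrt m.$$

Therefore

$$\|H-\mathbb EH\|_{L^k}\lesssim\sqrt{\frac dm}\,(\sigma+\sigma^2)=2\sqrt{\frac dK}+4h^2L\sqrt{\frac dm}\lesssim\sqrt{\frac dK}+\omega.$$

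The last step uses $L\sqrt{d/m}\le1$ and $h^2\lesssim\omega$. The expected maximum of $2^k$ absolute deviations is at most twice their largest $L^k$ norm. Adding the bounds of Steps 1 to 4 completes the proof. ∎

## G Proof of Corollary 6.1: Specific Divergences

All the listed generators satisfy (4), so it remains to evaluate $\omega$. The KL row is part of Theorem 5.1.

**Smooth generators.** In the second row, $f(t)=at\log t+f_0(t)$, where $a$ may be zero and $s\mapsto f_0(s^2)$ is $C^2$. The first part adds only a quadratic polynomial to $F_q$. So $F_q$ is $C^2$ away from the origin, with Hessian bounded uniformly in $q$ by homogeneity. This gives $\omega(h)\lesssim h^2$, and Theorem 5.1 gives the reverse inequality.

**Powers $1/2\le\alpha<1$.** Here $F_q(x)=\sum_za_z|x_z|^{2\alpha}|x|^{2-2\alpha}$, with $a_z=n^{\alpha-1}-q_z^{1-\alpha}$. Let $|v|\le h$. For $|x|\le6h$, second differences are $O(h^2)$. For $|x|>6h$, the product rule for differences bounds them by $C(h^{2\alpha}|x|^{2-2\alpha}+h^2)$. Hence $\omega(h)\lesssim h^{2\alpha}$.

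For the reverse inequality, take $q_1=c$, $x=e_2-he_1$ and $v=he_1$, where $e_1,e_2$ are coordinate vectors. Then $\Delta_v^3F_q(x)=(4^\alpha-4)a_1h^{2\alpha}+O(h^2)$, and $a_1\ne0$. Squared Hellinger is the case $\alpha=1/2$, up to scaling.

**Total variation.** We already know that $\omega(h)\lesssim h$. Take $q_1=c$. Along the line $e_2+se_1$, the function $F_q$ is piecewise smooth and has a corner where $w_1=s^2/(1+s^2)$ equals $c$. The subtracted term $D_f(w\|u)$ cannot cancel it, since its corners are at $w_1=1/n$ and $w_1=1-1/n$. The third difference on the points at offsets $-h,0,h,2h$ from this corner has order $h$.

Finally, $m/L\ge d$, so the term $\sqrt{d/K}$ is absorbed in the last row of the table. ∎
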